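# Oblivious Matching on $k$-Uniform Hypergraphs: Beating Greedy with Weights, and the Optimal Unweighted Ratio $1/k+\exp(-\tilde\Theta(\sqrt k))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oblivious matching, the edges are hidden, and every edge found by a probe must join the matching. On graphs, randomization beats the greedy ratio $1/2$, even with weights. We study $k$-uniform hypergraphs, where the greedy ratio is $1/k$.

For every $k\ge2$ and arbitrary non-negative weights known in advance, we give an algorithm with ratio at least $1/k+2^{-k}/(3200k^7)$. For unit weights, we determine the best possible advantage over greedy up to a logarithmic factor in the exponent: the optimal ratio lies between $1/k+k^{-O(\sqrt k)}$ and $1/k+e^{-\Omega(\sqrt k)}$. Our algorithms are non-adaptive, while the hardness result also holds for adaptive algorithms.

**Key Words and Phrases:** Hypergraph matching, oblivious algorithms, query-commit, randomized greedy

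## 1 INTRODUCTION

Oblivious matching models exchange markets in which compatibility is discovered by a test, and a successful test commits its participants. Chan et al. (2018) showed that greedy can be beaten on general graphs with node weights. An exchange may involve more than two participants, as in three-way kidney exchange (Roth et al. 2007). We ask whether randomization still helps in that case, and by how much.

**Oblivious Hypergraph Matching Problem.** An adversary fixes a hypergraph $H=(V,E)$ with $E\subseteq\binom Vk$. The randomized algorithm knows $V$ and a weight $w(f)\ge0$ for every $k$-set $f$, but it does not know $E$. Node weights are the special case $w(f)=\sum_{v\in f}w_v$. The algorithm repeatedly *probes* a set of $k$ unmatched nodes. If the set is an edge, then it is *picked* and its nodes become matched. The ***performance ratio*** is the infimum, over all instances, of the expected weight picked divided by the maximum weight of a matching.

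An algorithm is *non-adaptive* if it chooses its list of probes in advance and skips the sets that contain a matched node. Probing in non-increasing order of weight gives ratio $1/k$.

### 1.1 Background of the Problem

*Graphs with Uniform Weight.* Probing the pairs in uniformly random order does not beat $1/2$ (Dyer and Frieze 1991). Aronson et al. (1995) obtained the first ratio above $1/2$. Chan et al. (2018) proved the ratio $0.5268$ for the Ranking algorithm, and Derakhshan and Yu (2026) raised it to $0.560$. No algorithm exceeds $0.7583$ (Huang et al. 2025).

*Graphs with General Weights.* On general graphs, the barrier $1/2$ was crossed by Chan et al. (2018) for node weights and by Tang et al. (2023) for edge weights. On edge-weighted bipartite graphs, Peng and Tang (2026) obtain $0.698$.

*Hypergraphs.* Aronson et al. (1995) also consider randomized greedy on hypergraphs. Besser and Poloczek (2015) prove a tight bound of $1/k$ for deterministic priority algorithms. Blum et al. (2014) study stochastic $k$-set packing when probes carry no commitment. For $k\ge3$, we know of no earlier oblivious algorithm with worst-case ratio above $1/k$. Nor do we know of an earlier upper bound of the form $(1+o(1))/k$ for randomized oblivious algorithms.

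### 1.2 Our Contribution and Results

There is an obstacle on each side of the question.

— *Why do the analyses for graphs fail?* In a graph, deleting a node changes a greedy matching along one alternating path. The graceful and perpetual instances of Chan et al. (2018) rely on this fact. In a hypergraph, the changes branch, and one node can affect the status of arbitrarily many others.

— *Why is hardness difficult?* It is not enough to hide the optimal edges among many decoys. An algorithm can spend a few edges to clear the decoys from part of the instance, and then search that part. A hard instance must resist every way of doing so.

**Separating the Nodes.** To beat $1/k$, it suffices to match two nodes of the same optimal edge often enough. We divide the nodes randomly into two sides, and for a while we probe only sets that lie within one side. However far a change spreads on one side, it cannot reach the other. This replaces the alternating path, and it works with weights.

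**Theorem 1.1 (Weighted Case).** *For every $k\ge2$, there is a non-adaptive algorithm whose performance ratio, for arbitrary known non-negative weights, is at least*
$$\frac1k+\frac{2^{-k}}{3200\,k^7}.$$

**The Exponent $\sqrt k$.** For unit weights, the advantage is larger than exponentially small. We probe sets that contain about $\sqrt k$ randomly marked nodes. Either this already beats greedy, or a very sparse random set of nodes contains a sizable matching. In the second case, an unbalanced division into two sides beats greedy.

**Theorem 1.2 (Unweighted Case).** *There is an absolute constant $C$ such that, for every $k\ge2$, some non-adaptive algorithm has performance ratio at least $1/k+k^{-C\sqrt k}$ for unit weights.*

Our main result is that the square root cannot be improved. In the hard instance, each decoy consists of $\Theta(\sqrt k)$ independent pieces of size $\Theta(\sqrt k)$.

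**Theorem 1.3 (Hardness).** *There is an absolute constant $c>0$ such that, for every $k\ge2$, no randomized adaptive algorithm has performance ratio above $1/k+e^{-c\sqrt k}$, even for unit weights.*

Thus greedy is never optimal, but the best additive improvement tends to zero faster than any power of $1/k$. For fixed $k$, our algorithms run in polynomial time. Their guarantees hold for each hypergraph, so they also apply when the edges are drawn from an arbitrarily correlated distribution.

Two gaps remain. Theorems 1.2 and 1.3 differ by a factor $\log k$ in the exponent. With weights, we only place the best advantage between $e^{-O(k)}$ and $e^{-\Omega(\sqrt k)}$. We have not optimized constants, and we do not improve the known ratios for $k=2$.

## 2 PRELIMINARIES

Fix an optimal matching OPT, and call its members *optimal edges*. A set of nodes is *untouched* if none of its nodes is matched, and *hit* otherwise. Fix an order on $\binom Vk$. Unless we say otherwise, a family of sets is probed in this order.

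The following fact is the only comparison between runs that our algorithms need.

**Fact 2.1 (First Contact).** *Suppose that $e$ is untouched, and that a list $L'$ is obtained from a list $L$ by deleting some sets that meet $e$. Probe each list from the current state.*

(a) *If $e$ stays untouched under $L$, then it stays untouched under $L'$.*

(b) *If $f$ is the first edge meeting $e$ that is picked under $L$, and $f\in L'$, then $f$ is picked under $L'$.*

Indeed, the deleted probes have no effect before $e$ is first hit.

We also use a coupling due to McDiarmid (1980), and include its proof.

**Lemma 2.2 (Ungrouping).** *Let a finite set be partitioned into cells, and let $\mathcal F$ be a family of subsets, each of which meets every cell at most once. Let $X$ include each whole cell independently with probability $p$. Let $Y$ include each element independently with probability $p$. Then $Y$ is at least as likely as $X$ to contain a member of $\mathcal F$.*

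*Proof.* Change the sampling rule one cell at a time, and condition on the sample outside that cell. If that sample contains a member of $\mathcal F$, then nothing changes. Otherwise, suppose that $d$ elements of the cell would each complete a member. For $d=0$, both probabilities are zero. For $d\ge1$, the probability changes from $p$ to $1-(1-p)^d\ge p$. □

Besides the Chernoff, Azuma and bounded differences inequalities, we need the following result.

**Fact 2.3 (Talagrand 1995, Theorem 3.1.1).** *Let $x$ be uniform in $V^r$, and let $A\subseteq V^r$ be non-empty. Define $d(x)=\min_{y,y'\in A}|\{i:x_i\notin\{y_i,y'_i\}\}|$. Then $\mathbb E[2^{d(x)}]\le\Pr[x\in A]^{-2}$.*

## 3 BEATING GREEDY FOR THE WEIGHTED CASE

In this section, $\pi=1/(20k^3)$ and $\varepsilon=\pi^22^{-k}$. We ignore sets of weight zero. We use two standard tools: randomly shifted weight classes (see Epstein et al. 2011) and gain sharing (Devanur et al. 2013).

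**The Algorithm.** Draw $s\in[0,1)$ uniformly, and set $W_j=(1+\varepsilon)^{j+s}$ for $j\in\mathbb Z$. *Class $j$* consists of the $k$-sets with weight in $(W_{j-1},W_j]$. Process the classes from heavy to light. For each class, every node independently draws a fresh *label*: a uniform side in $\{1,2\}$ and, independently with probability $\pi$, the status of *leader*. Then perform two steps.

1. Probe the sets of the class that lie within one side and contain a leader.
2. Probe all sets of the class in non-increasing order of weight.

### 3.1 Relabeling One Optimal Edge

**Lemma 3.1 (Hit Often, or Hit Twice).** *Suppose that an optimal edge $e$ is untouched when its class begins. Fix the past and the current labels outside $e$. Then, over the labels of $e$, at least one of the following holds.*

(a) *With probability at least $0.49$, Step 1 hits $e$.*

(b) *With probability at least $0.98\varepsilon$, Step 1 matches at least two nodes of $e$.*

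*Proof.* The two sides do not interact in Step 1, so Fact 2.1 applies to each side separately. Note that $(1-\pi)^k\ge0.98$.

Fix distinct $u_1,u_2\in e$. For $i\in\{1,2\}$, consider the labeling that puts all of $e$ on side $i$ and makes $u_i$ its only leader. Then $e$ is on the list of Step 1, so it is hit. Let $f_i$ be the first picked edge that meets $e$.

**Case 1.** Some $f_i$ has at least two nodes in $e$. The corresponding labeling has probability at least $0.98\pi2^{-k}$, which gives (b).

**Case 2.** Some $f_i$ meets $e$ in a single node $y\ne u_i$. Then $f_i$ has a leader outside $e$. By Fact 2.1, $f_i$ is picked whenever $y$ is on side $i$ and $e$ has no leader. This gives (a).

**Case 3.** We have $f_i\cap e=\{u_i\}$ for both $i$. Suppose that $u_1$ is a leader on side 1, that $u_2$ is a leader on side 2, and that $e$ has no other leader. By Fact 2.1, both $f_1$ and $f_2$ are picked. This event has probability at least $0.98\pi^2/4$, which gives (b). □

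### 3.2 Sharing the Gain

**Proof of Theorem 1.1.** If $f$ is picked in Step 2, give each of its nodes $w(f)$. If $f$ is picked in Step 1 of class $j$, give $(1-k\varepsilon)W_j$ to each of its leaders and $W_j$ to each of its other nodes. In the latter case, the total is at most $k(1-\varepsilon)W_j\le kw(f)$. Let $\alpha(e)$ be the amount received by the nodes of $e$. The output $M$ satisfies
$$k\,w(M)\ge\sum_{e\in\mathrm{OPT}}\alpha(e).\tag{1}$$

Fix $s$ and an optimal edge $e$ of class $j$, and write $W=W_j$. Let $I$ indicate that some node of $e$ is a leader in one of the classes $j,\dots,j+2k-1$. Then $\mathbb E[I]\le2k^2\pi$. The quantity $\alpha'=\alpha(e)+k\varepsilon WI$ has three properties.

— *If $e$ is hit before Step 2 of class $j$, then $\alpha'\ge W$.* A node matched so early receives at least $W$, unless it is a leader matched in Step 1 of some class $i\ge j$. If $i<j+2k$, then $I=1$ makes up the difference. Otherwise, the leader receives at least $(1-k\varepsilon)(1+2k\varepsilon)W\ge W$.

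— *We always have $\alpha'\ge w(e)$.* If $e$ is untouched at the start of Step 2, then the first edge to hit it has weight at least $w(e)$.

— *If Step 1 of class $j$ matches two nodes of $e$, then $\alpha'\ge2(1-k\varepsilon)W\ge w(e)+W/2$.*

Since $W-w(e)\le\varepsilon W$, these properties and Lemma 3.1 give
$$\mathbb E[\alpha'\mid s]\ge w(e)+0.49\,(W-w(e)).$$
Over the choice of $s$, the quantity $\log_{1+\varepsilon}(W/w(e))$ is uniform in $[0,1)$. Hence $\mathbb E[W-w(e)]\ge\frac12w(e)\ln(1+\varepsilon)\ge0.49\varepsilon w(e)$. Also,
$$\mathbb E[\alpha'-\alpha(e)]\le2k^3\pi\varepsilon(1+\varepsilon)w(e)\le0.11\varepsilon w(e).$$
It follows that $\mathbb E[\alpha(e)]\ge(1+\varepsilon/8)w(e)$. By Equation (1), the ratio is at least $(1+\varepsilon/8)/k$, as claimed. □

## 4 IMPROVED RATIO FOR THE UNWEIGHTED CASE

Let $n=|\mathrm{OPT}|$. The *surplus* of a matching $M$ is $k|M|$ minus the number of optimal edges that it hits. Equivalently, it counts the matched nodes outside OPT, and all matched nodes after the first in each optimal edge. A maximal matching has size $(n+\text{surplus})/k$.

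A picked edge is *tight* if it does not increase the surplus. This means that its nodes lie in $k$ distinct optimal edges, all untouched until then. The number of non-tight edges is at most the surplus.

We give two algorithms and show that one of them has a large expected surplus. In this section,
$$m=\lceil\sqrt k\rceil,\quad \varepsilon=\frac1{6k^2},\quad T=\Big\lceil\frac{\ln(8k)}{k\varepsilon}\Big\rceil,\quad q=(1-\varepsilon)^{kT},\quad \gamma=(9k)^{-6\sqrt k},\quad \pi=\frac{\gamma}{4k^3}.$$
We have $k\varepsilon T\le\ln(9k)$ and $(9k)^{-2}\le q\le1/(8k)$. Let $\nu$ be the expected size of a maximum matching inside a random set that contains each node independently with probability $q$.

### 4.1 Marking Nodes

**Algorithm Mark.** Perform $T$ rounds. In each round, erase the old marks, mark every node independently with probability $\varepsilon$, and perform two steps.

1. Probe the sets with at least $m$ marked nodes.
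2. Probe the sets with at least one marked node.

After the last round, probe all sets. Let $\sigma_1$ be the expected final surplus.

**Lemma 4.1 (Small Surplus Implies a Sparse Matching).** *We have $\nu\ge\gamma n/k-4\varepsilon^{-m}\sigma_1$.*

Every optimal edge that receives a mark is hit in the same round. We first show that this does not use up the other optimal edges too quickly.

**Lemma 4.2 (Many Optimal Edges Survive).** *The expected number $n_T$ of optimal edges that are untouched after round $T$ satisfies $n_T\ge\gamma n-3k\varepsilon^{-m}\sigma_1$.*

*Proof.* Condition on the state at the start of a round. Let $n'$ be the number of untouched optimal edges, and let $\sigma'$ be the expected increase of the surplus in this round. We bound the expected number of edges picked in the round.

The non-tight edges contribute at most $\sigma'$. A tight edge of Step 1 uses at least $m$ marked nodes of the $n'$ untouched optimal edges, so these edges contribute at most $k\varepsilon n'/m$. The number of tight edges in Step 2 is at most the number of optimal edges that have a mark and remain untouched after Step 1.

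To bound this last number, fix an untouched optimal edge $e$ and the marks outside $e$. Call $x\in e$ *idle* if $e$ stays untouched in Step 1 when $x$ is its only marked node. If $e$ stays untouched under some marking, then all its marked nodes are idle, by Fact 2.1(a). Hence, if $e$ has fewer than $m$ idle nodes, then the probability that it has a mark and stays untouched is at most $m\varepsilon$.

Suppose instead that $e$ has at least $m$ idle nodes. Mark exactly $m$ of them, and no other node of $e$. Then $e$ is on the list of Step 1, so some first edge $f$ hits it. We claim that $|f\cap e|\ge2$. Otherwise, let $f\cap e=\{y\}$. Keep just one mark in $e$, choosing the mark on $y$ if there is one. Then $f$ is still on the list, and Fact 2.1(b) contradicts the idleness of the marked node.

So in this case $e$ adds to the surplus with probability at least $\varepsilon^m(1-\varepsilon)^k\ge\varepsilon^m/2$. The expected number of optimal edges with at least $m$ idle nodes is therefore at most $2\varepsilon^{-m}\sigma'$.

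Altogether, the expected number of edges picked in the round is at most
$$(k/m+m)\varepsilon n'+(1+2\varepsilon^{-m})\sigma'\le3\sqrt k\,\varepsilon n'+3\varepsilon^{-m}\sigma'.$$
Each of them hits at most $k$ optimal edges. Iterating over the rounds gives
$$n_T\ge(1-3k^{3/2}\varepsilon)^Tn-3k\varepsilon^{-m}\sigma_1.$$
Finally, $3k^{3/2}\varepsilon\le1/2$, so $(1-3k^{3/2}\varepsilon)^T\ge\exp(-6\sqrt k\cdot k\varepsilon T)\ge\gamma$. □

**Proof of Lemma 4.1.** Let $R$ be the union of the optimal edges that never receive a mark. Each optimal edge lies in $R$ independently with probability $q$. All optimal edges that are untouched after round $T$ lie in $R$.

The final probes hit all these untouched edges. In expectation, they therefore pick at least $n_T/k-\sigma_1$ tight edges. The union of these tight edges lies in $R$ and meets each optimal edge at most once.

Apply Lemma 2.2 with the optimal edges as cells. For each $i\ge1$, take the family of unions of $i$ disjoint edges that lie inside $\bigcup\mathrm{OPT}$ and meet each cell at most once. Summing over $i$ gives $\nu\ge n_T/k-\sigma_1$. Now apply Lemma 4.2. □

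### 4.2 Separating a Sparse Side

**Algorithm Separate.** Independently label each node *sparse* with probability $q$, *leader* with probability $\pi$, and *plain* otherwise.

1. Probe the sets whose nodes are all sparse.
2. Probe the sets that have no sparse node and at least one leader.

Then probe all sets. Let $\sigma_2$ be the expected final surplus.

**Lemma 4.3 (A Sparse Matching Implies Surplus).** *We have $\nu\le2k^2\pi n+3\sigma_2/(\pi q)$.*

*Proof.* The two steps use disjoint sets of nodes, so they do not interact. Let $M_1$ and $M_2$ be the matchings that they pick. Since $M_1$ is maximal on the sparse nodes, $\nu\le k\,\mathbb E|M_1|$. Each tight edge of $M_2$ contains a leader covered by OPT, so $\mathbb E|M_2|\le k\pi n+\sigma_2$.

Given the labels outside an optimal edge $e$, call $e$ *exposed* if some $v\in e$ is matched in Step 1 when $v$ is the only sparse node of $e$. By Fact 2.1, all $k$ optimal edges met by a tight edge of $M_1$ are exposed. Hence
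$$\nu\le k\sigma_2+\mathbb E[\text{number of exposed edges}].\tag{2}$$

Fix outside labels for which $e$ is exposed through $v$, and choose $u\in e\setminus\{v\}$. Make $u$ a leader and the rest of $e$ plain. Let $f$ be the first edge that hits $e$ in Step 2. Note that $(1-q-\pi)^k\ge1/2$.

**Case 1.** We have $|f\cap e|\ge2$. Then two nodes of $e$ are matched with probability at least $\pi/2$.

**Case 2.** We have $f\cap e=\{u\}$. If we also make $v$ sparse, then $v$ is matched in Step 1, and $f$ is still picked by Fact 2.1. So two nodes of $e$ are matched with probability at least $\pi q/2$.

**Case 3.** The edge $f$ meets $e$ in one node other than $u$. By Fact 2.1, $f$ is still picked when all of $e$ is plain. So $M_2$ hits $e$ with probability at least $1/2$.

The expected number of exposed edges in Cases 1 and 2 is thus at most $2\sigma_2/(\pi q)$. In Case 3, it is at most $2k\,\mathbb E|M_2|$. Substitute these bounds in Equation (2), and use $3k\le1/(\pi q)$. □

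**Proof of Theorem 1.2.** Since $2k^2\pi=\gamma/(2k)$, Lemmas 4.1 and 4.3 give
$$\frac{\gamma n}{2k}\le4\varepsilon^{-m}\sigma_1+\frac{3\sigma_2}{\pi q}.$$
Each of $1/\gamma$, $\varepsilon^{-m}$ and $1/(\pi q)$ is $k^{O(\sqrt k)}$. Hence $\sigma_1+\sigma_2\ge k^{-O(\sqrt k)}n$. Run Mark or Separate with probability $1/2$ each. The output is maximal, so its expected size is $n/k+(\sigma_1+\sigma_2)/(2k)$. □

## 5 HARDNESS VIA MAJORITY BLOCKS

By decreasing $c$, it suffices to prove Theorem 1.3 for sufficiently large $k$. Set
$$a=\lfloor\sqrt k/300\rfloor,\qquad h_0=4a,\qquad h_1=4a+1.$$
Choose integers $B_0,B_1\ge k/(9a)$ with $B_0h_0+B_1h_1=k$. For instance, take the least $B_1\ge k/(9a)$ that is congruent to $k$ modulo $4a$. Let $B=B_0+B_1$. A *decomposition* of a $k$-set is a partition into $B_0$ parts of size $h_0$ and $B_1$ parts of size $h_1$. All constants hidden in $\Omega(a)$ are absolute.

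### 5.1 The Hard Instance

A *random block of type $j\in\{0,1\}$* is an array with $h_j$ rows and $k$ columns, whose entries are independent and uniform in $V$. The first entry of each row is its *hub*, and the other entries are *spares*. A *pattern* consists of one entry from each row, more than half of them hubs. Any two patterns of a block therefore intersect.

A collection $\omega$ of blocks has a *collision* if two of its entries are equal. In that case, $H(\omega)$ has no edges. Otherwise, $H(\omega)$ has two kinds of edges.

— **Rows.** Every row of every block is an edge.

— **Decoys.** Take $B_0$ distinct blocks of type 0 and $B_1$ distinct blocks of type 1, and one pattern from each. The union of these patterns is an edge.

Picking a decoy hits all rows and all patterns of its $B$ blocks. Picking a row hits all patterns of its block.

The hard instance is $H(\mathcal I)$, where $\mathcal I$ consists of $NB_j$ independent random blocks of each type $j$, and $|V|=N^3$. We fix $k$ and let $N\to\infty$. Collisions have probability $o(1)$. In their absence, the rows form a matching of size $kN$, while at most $N$ decoys can be picked.

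The next lemma is the combinatorial core of the proof. In its application, $\tau(P)$ measures how long a block with pattern $P$ can remain untouched.

**Lemma 5.1 (Rows Look Like Decoys).** *There is $\eta=e^{-\Omega(a)}$ such that the following holds for all sufficiently large $V$. Let $\tau$ assign a non-negative integer to every multiset of $h_0$ or $h_1$ nodes. For a block $b$, let $\tau(b)$ be the minimum of $\tau$ over its patterns. Then there are integers $t_0,t_1\ge0$ such that, for each $j$ and a random block $b$ of type $j$:*

(a) *$\Pr[\tau(b)>t_j]\le\eta$.*

(b) *With probability at least $1-\eta$, every row of $b$ with distinct entries has a decomposition whose parts $P$ all satisfy $\tau(P)\ge\min\{t_0,t_1,\tau(b)\}$.*

We prove Lemma 5.1 in Sections 5.3 and 5.4, after deriving the theorem from it.

### 5.2 Using Test Blocks to Bound the Performance Ratio

By averaging, it suffices to bound the expected output of a deterministic adaptive algorithm on $H(\mathcal I)$. We may assume that it never repeats a probe, and that it continues until every untouched $k$-set has been probed. Its probes occur at times $1,2,\dots$.

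Let $\omega$ be a collection of blocks, and let $b$ be one more block. Define $T_\omega(b)$ as the first time at which the run on $H(\omega)$ probes an edge of $H(\omega+b)$ that is not in $H(\omega)$. Set $T_\omega(b)=0$ if $\omega+b$ has a collision. Without a collision, the runs on the two hypergraphs agree until that probe. So $T_\omega(b)$ is also the time at which $b$ is first hit in the run on $H(\omega+b)$. We say that $b$ is *won* if that probe is one of its rows.

For a random block $b$ of type $j$, define
$$s_j(\omega,t)=\Pr[T_\omega(b)>t],\qquad t^*(\omega)=\min\{t\ge0:\ \min_js_j(\omega,t)\le2\eta\}.$$

**Lemma 5.2 (Early Wins Are Rare).** *Let $b$ be any given block of $\mathcal I$, and let $\omega=\mathcal I-b$. The probability that $b$ is won and $T_\omega(b)\le t^*(\omega)$ is at most $2\eta+o(1)$.*

*Proof.* Fix $\omega$, and let $\xi=\eta k^{-h_1}$. Choose a random block of type $j$ and a uniformly random pattern of it. The conditional distribution of the block, given that this pattern is the multiset $P$, is the *extension* of $P$. Let $\tau(P)$ be the largest $t$ such that a block $b'$ drawn from the extension has $\Pr[T_\omega(b')\ge t]\ge\xi$.

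For a random pattern $P$ of a random block $b'$, we then have $\Pr[T_\omega(b')>\tau(P)]\le\xi$. A block has at most $k^{h_1}$ patterns, so for either type,
$$\Pr[T_\omega(b')>\tau(b')]\le\eta.\tag{3}$$
Apply Lemma 5.1 to $\tau$. Part (a) and Equation (3) give $t^*(\omega)\le\min\{t_0,t_1\}$.

Call a tuple of $k$ distinct nodes *early* if the run on $H(\omega)$ probes it at some time $t$, and it has a decomposition with $\tau(P)\ge t$ for all parts $P$. Suppose that $b$ is won at a time at most $t^*(\omega)$. By part (b) and Equation (3), outside an event of probability $2\eta$, the winning row is early. It remains to show that a uniform $k$-tuple is early with probability $o(1)$, over both the tuple and $\omega$.

The $k$ positions have only a constant number of decompositions, so fix one. Let $p$ be the probability that the tuple is early through this decomposition. Independently extend its parts to blocks $b_1,\dots,b_B$. These are independent random blocks, and they are independent of $\omega$. With probability at least $p\xi^B-o(1)$, all of the following hold:

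- the run on $H(\omega)$ probes the tuple at some time $t$;
- $T_\omega(b_i)\ge t$ for every $i$;
- the collection $\omega^+=\omega+b_1+\dots+b_B$ has no collision.

In this event, the tuple is a decoy of $H(\omega^+)$. Consider the first probe of the run on $H(\omega)$ that lies in $H(\omega^+)\setminus H(\omega)$. It occurs by time $t$, and it is picked in the run on $H(\omega^+)$. It meets at least two of the new blocks: before time $t$ this follows from $T_\omega(b_i)\ge t$, and at time $t$ the probe is the tuple itself.

However, each block shares a picked edge with at most $B-1$ other blocks, and blocks of the same type are exchangeable. Two specified blocks therefore share a picked edge with probability $O(B/N)$. Hence $p\xi^B=o(1)$, and so $p=o(1)$. □

**Proof of Theorem 1.3.** Assume that $\mathcal I$ has no collision, and write $t^*=t^*(\mathcal I)$. Let $A_t$ be the set of blocks that are untouched after $t$ probes. For each type $j$, we claim that
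$$s_j(\mathcal I-b,t)\ge s_j(\mathcal I,t)\ \text{ for } b\in A_t,\qquad \sum_{b\in A_t}\big(s_j(\mathcal I-b,t)-s_j(\mathcal I,t)\big)\le B.\tag{4}$$
Indeed, deleting $b\in A_t$ does not change the first $t$ probes. For a test block $b'$, the event $T_{\mathcal I-b}(b')\le t$ thus implies $T_{\mathcal I}(b')\le t$. Conversely, the latter event is witnessed by one edge or one collision, which involves at most $B$ blocks of $\mathcal I$. Deleting any other block of $A_t$ preserves this witness. This proves Equation (4).

*Blocks won by time $t^*$.* If $b$ is won at a time $t\le t^*$, then $b\in A_{t-1}$. By Equation (4), $s_j(\mathcal I-b,t-1)>2\eta$ for both $j$, so $t\le t^*(\mathcal I-b)$. By Lemma 5.2, the expected number of such blocks is at most $(2\eta+o(1))BN$.

*Blocks untouched at time $t^*$.* Let $j^*$ be a type with $s_{j^*}(\mathcal I,t^*)\le2\eta$. By Equation (4), all but at most $B/\eta$ blocks $b\in A_{t^*}$ satisfy $s_{j^*}(\mathcal I-b,t^*)\le3\eta$. If such a block has type $j=j^*$, then
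$$T_{\mathcal I-b}(b)>\min\{t\ge 0: s_j(\mathcal I-b,t)\le3\eta\}.$$
For any given block $b$ of type $j$, this inequality has probability at most $3\eta$, by the definition of $s_j$. So the expected number of blocks of type $j^*$ in $A_{t^*}$ is at most $3\eta BN+B/\eta$.

Suppose that $J$ decoys have been picked by time $t^*$. Exactly $B_{j^*}(N-J)$ blocks of type $j^*$ are then won or untouched. Hence $\mathbb E[N-J]\le(5\eta+o(1))BN$. Rows can only ever be picked from the $B(N-J)$ blocks outside these decoys. The expected output therefore has size at most
$$N+h_1B^2(5\eta+o(1))N.$$
Divide by $kN$ and let $N\to\infty$. Since $\eta=e^{-\Omega(\sqrt k)}$, the theorem follows. □

### 5.3 Finding Patterns

**Lemma 5.3 (Hitting a Dense Set with Few Spares).** *Fix a constant $\beta>0$. Let $3a\le r\le4a$, and let $A\subseteq V^r$ have density at least $\beta$. Given $r$ independent random rows, with probability $1-e^{-\Omega(a)}$ one can choose an entry from each row so that the resulting tuple lies in $A$ and contains at most $r/5$ spares.*

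*Proof.* Let $\Delta=\beta/(4r)$ and $\lambda=20/r$. We reveal the rows and choose their entries one at a time. Let $D_i$ be the probability that a uniform completion of the first $i$ choices lies in $A$. Then $D_0\ge\beta$ and $D_r\in\{0,1\}$.

Before revealing row $i$, let $g(x)\in[0,1]$ be the value that $D_i$ would take if we chose $x$. For uniform $x$, its mean is $D_{i-1}$. Choose $G\in[0,1]$ with $\Pr[g>G]\le\Delta\le\Pr[g\ge G]$. Put $Y(x)=\max\{G-g(x),0\}$ and $d_i=\mathbb E[Y]$. Then
$$G=d_i+\mathbb E[\min\{g,G\}]\ge D_{i-1}+d_i-\Delta.$$
Choose the hub if $d_i\le\lambda$ and $Y(\text{hub})\le20\lambda$. Otherwise, choose a spare with the largest value of $g$. Except with probability $r(1-\Delta)^{k-1}=e^{-\Omega(a)}$, every chosen spare has $g\ge G$.

Let $Z_i=Y(\text{hub})$ if the hub is chosen, and $Z_i=0$ otherwise. Let $\bar Z_i$ be its mean given the earlier rows. Then $d_i\ge\bar Z_i+\lambda\mathbf 1[d_i>\lambda]$. Outside the exceptional event, $D_i\ge G-Z_i$ at every step, so
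$$D_r\ge\beta-r\Delta-\sum_i(Z_i-\bar Z_i)+\lambda\,|\{i:d_i>\lambda\}|.$$
Since $0\le Z_i\le400/r$, Azuma's inequality bounds the sum by $\beta/4$ with probability $1-e^{-\Omega(a)}$. In that event, $D_r>0$, so the tuple lies in $A$. Moreover, $D_r\le1$ shows that at most $r/20$ steps have $d_i>\lambda$.

At any other step, Markov's inequality shows that a spare is chosen with conditional probability at most $1/20$. By Azuma's inequality, these steps use at most $r/10$ spares with probability $1-e^{-\Omega(a)}$. □

Set $\mu=10^{-3}$, $p_0=\mu^3/8$ and $\ell=\lceil k/a\rceil$. We write $Q+X$ for a union of multisets.

**Proof of Lemma 5.1(a).** Let $Q$ be uniform in $V^{3a}$, and let $S$ be the set of values of $2\ell$ independent uniform nodes. Define $t_j$ as the largest integer $t$ such that
$$\Pr[\exists X\subseteq S:\ |X|=a+j,\ \tau(Q+X)<t]\le p_0.\tag{5}$$
For large $V$, this integer exists and is non-negative.

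Given $Q$, call an $(a+j)$-set $X$ *suitable* if $\tau(Q+X)\le t_j$. Let $A$ consist of those $Q$ for which $S$ contains a suitable set with probability at least $p_0/2$. By the maximality of $t_j$, the density of $A$ is at least $p_0/2$. By Lemma 5.3, with probability $1-e^{-\Omega(a)}$ the first $3a$ rows of $b$ yield some $Q\in A$ with at most $3a/5$ spares. Fix this $Q$.

Drawing a $\mathrm{Poisson}(4\ell)$ number of uniform nodes includes each node independently, with some probability $p$. The number of draws lies in $[2\ell,8\ell]$ except with probability $e^{-\Omega(\ell)}$. So this random set contains a suitable set with probability at least $p_0/2-e^{-\Omega(\ell)}$.

Apply Lemma 2.2 to $V\times\{1,\dots,a+j\}$, with one cell for each node of $V$. The family consists of the sets $\{(x_i,i):i\le a+j\}$ for which $x_1,\dots,x_{a+j}$ are distinct and form a suitable set. With at least the same probability, $a+j$ independent Poisson samples yield a suitable set with one node from each sample.

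Consequently, $8\ell$ spares from each of the remaining $a+j$ rows yield such a set with probability at least $p_0/2-(a+2)e^{-\Omega(\ell)}\ge p_0/4$. The rows allow at least $a/9$ independent trials, so some trial succeeds with probability $1-e^{-\Omega(a)}$. The resulting $Q+X$ has at most $3a/5+a+1<2a$ spares. It is therefore a pattern, and $\tau(b)\le t_j$. □

### 5.4 Decomposing a Row

**Proof of Lemma 5.1(b).** Write $h=h_j$ and $t=\min\{t_0,t_1\}$. For a node $x$, let $\theta(x)$ be the largest integer such that $\Pr[\tau(x+R)\ge\theta(x)]\ge1/2$, where $R$ is uniform in $V^{h-1}$. Then also $\Pr[\tau(x+R)\le\theta(x)]\ge1/2$.

For each entry $x$ of $b$, apply Lemma 5.3 to the other $h-1$ rows. This gives a pattern through $x$ with value at most $\theta(x)$, because $4a/5+1<2a$. By a union bound, with probability $1-e^{-\Omega(a)}$,
$$\theta(x)\ge\tau(b)\quad\text{for every entry $x$ of $b$}.\tag{6}$$

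By another union bound, it suffices to decompose one row with probability $1-e^{-\Omega(a)}$. We divide its positions in two ways. The *units* are $U=\lfloor k/(3a)\rfloor$ disjoint intervals of length $3a$. The *chunks* are $a$ intervals of length at most $\ell$ that partition the row. Our choice of $a$ ensures that $20a\le\mu U$ and $6a\le\ell$. We identify a set of positions with the entries at those positions.

A set of nodes $\Gamma$ *clashes* with $Q\in V^{3a}$ if some $X\subseteq\Gamma$ of size $a$ or $a+1$ has $\tau(Q+X)<t$. For independent uniform $F,F',Q\in V^{3a}$, let
$$\phi(\Gamma)=\Pr[\Gamma\cup F\cup F'\text{ clashes with }Q].$$
This function is monotone in $\Gamma$.

**Three Properties of a Random Row.** Each of the following holds with probability $1-e^{-\Omega(a)}$.

1. *The row is partitioned into groups $\Gamma_1,\dots,\Gamma_{2a}$, each with $\phi(\Gamma_i)\le\mu^3/2$, and at most $3a$ loose entries.*

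   By Equation (5), the mean of $\phi$ on a random chunk is at most $2p_0$. So $\phi\le4p_0=\mu^3/2$ with probability at least $1/2$. Apply Fact 2.3 to this event. By monotonicity, each chunk splits into two groups, possibly empty, and $d$ loose entries, where $\mathbb E[2^d]\le4$. We let this split depend only on the chunk. Since the chunks are independent, there are more than $3a$ loose entries with probability at most $4^a2^{-3a}=2^{-a}$.

2. *For each $i$, there are at most $\mu^3U^3$ ordered triples $(F,F',Q)$ of units such that $\Gamma_i\cup F\cup F'$ clashes with $Q$.*

   Condition on the chunk of $\Gamma_i$, which meets $O(1)$ units. Only $O(U^2)$ triples repeat a unit or meet this chunk. Every other triple clashes with probability at most $\mu^3/2$. Changing one unit changes the count by at most $3U^2$. The bounded differences inequality gives failure probability $e^{-\Omega(U)}$ for each $i$.

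3. *Arrange the units in $\lfloor U/2\rfloor$ fixed disjoint pairs. For every entry $x$, at least $U/5$ pairs are good for $x$, meaning that their first $h-1$ entries $R$ satisfy $\tau(x+R)\ge\theta(x)$.*

   Given $x$, the pairs that avoid its position are independently good with probability at least $1/2$. Apply the Chernoff bound and a union bound.

Assume these properties and Equation (6), and assume that the row has distinct entries. The rest of the construction is deterministic.

**Covering the Loose Entries.** By Property 3, we can give each loose entry $x$ its own good pair that contains no loose entry. Form the part $x+R$, which has size $h$ and value at least $\tau(b)$. This creates at most $3a\le B_j$ parts. Let $B'$ be the number of parts still needed, so that
$$k/(5a)\le B'\le k/(4a).$$
Call a unit *spoiled* if it contains a loose entry or belongs to a pair just used. There are at most $9a$ spoiled units.

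**Connecting the Groups.** Call an ordered pair $(F,F')$ of units *$i$-bad* if $\Gamma_i\cup F\cup F'$ clashes with more than $\mu U$ units. By Property 2, at most $\mu^2U^2$ pairs are $i$-bad. Call $F$ *$i$-regular* if it is the first member of at most $\mu U$ such pairs. All but at most $\mu U$ units are $i$-regular.

Choose distinct unspoiled units $F_0,\dots,F_{2a}$, called *connectors*, such that each $F_{i-1}$ is $i$-regular and $(F_{i-1},F_i)$ is not $i$-bad. They can be chosen in order, since each choice excludes at most $2\mu U+11a<U$ units. Put $E_i=F_{i-1}\cup\Gamma_i\cup F_i$. Each $E_i$ clashes with at most $\mu U$ units, and $\sum_i|E_i|\le k+12a^2\le2k$.

**Choosing the Cores.** The *load* of a unit $Q$ is the sum of $|E_i|$ over all $i$ such that $E_i$ clashes with $Q$. The average load is at most $2\mu k$, so at most $200\mu U$ units have load above $k/100$. Exclude these units, the spoiled units and the connectors. At least $(1-201\mu)U\ge k/(4a)$ units remain. Choose $B'$ of them as *cores*.

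**Completing the Parts.** Consider the entries that lie neither in a core nor in a part already formed. List them in the order
$$F_0,\ \Gamma'_1,\ F_1,\ \Gamma'_2,\ \dots,\ \Gamma'_{2a},\ F_{2a},$$
where $\Gamma'_i$ consists of those that belong to $\Gamma_i$ and to no connector. Cut this list into $B'$ consecutive *segments*: one of length $a$ for each missing part of size $h_0$, and one of length $a+1$ for each missing part of size $h_1$. These lengths add up to the length of the list. Each connector has length $3a$, so every segment lies within some $E_i$. Assign it to one such index $i$.

Form a bipartite graph that joins a segment assigned to $i$ with every core that does not clash with $E_i$. A segment is non-adjacent to at most $\mu U$ cores. At most $|E_i|/a$ segments are assigned to $i$, so the load bound shows that a core is non-adjacent to at most $k/(100a)$ segments. Both numbers are below $B'/2$, and Hall's theorem gives a perfect matching.

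Each matched core $Q$ and segment $X$ form a part with $\tau(Q+X)\ge t$. Together with the parts that cover the loose entries, they form the required decomposition. □
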